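# PAC Learning of Invariant Representations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation is invariant if the best predictor on top of it is the same in every environment. Approximate invariance is known to generalize from random training environments to unseen ones, but finding invariant features is NP-hard. We show that this hardness comes from restricting the form of the representation. Suppose a bounded target has a linear mechanism, and the $n$ covariates undergo arbitrary random interventions. In time $n^{O(1/\epsilon)}$, we learn a randomized nonlinear representation that is $\epsilon$-invariant on most unseen environments and has the risk of the causal predictor up to $\epsilon^2$. No faithfulness, identifiability or general position condition is needed. The exponent $1/\epsilon$ is optimal, for both time and the number of environments used by an efficient learner, under a conjecture of Applebaum and Lovett on local pseudorandom generators. For linear Gaussian models, $O(n^2)$ environments suffice for a polynomial-time learner, and its guarantee extends outside their convex hull. For invariance against linear heads, we give a fully polynomial algorithm that uses $\tilde O(n/\epsilon^2)$ environments.

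## 1 Introduction

A model that minimizes average loss will use any correlation in its training set. A classifier for chest X-rays may learn to read a marker that one hospital places on scans of its sickest patients. At another hospital, the same score then corresponds to a different chance of illness. Invariant Risk Minimization (IRM) [ABGL19] tries to prevent this. It asks for an accurate representation on which a single predictor is optimal in every environment. The causal parents of the target form such a representation, provided the target itself is not intervened on [PBM16].

Parulekar, Shanmugam and Shakkottai [PSS22] gave this problem a PAC formulation. They draw environments at random from a family of linear structural equation models (SEMs). They show that approximate invariance on $O(n^4/\delta')$ environments carries over to a $1-\delta'$ fraction of the family, without faithfulness. Their theorem certifies a representation once it has been found. It gives no way to find an accurate one, and the zero representation passes their test.

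The evidence on this search problem has been negative. Gu et al. [GFX+25] proved that deciding whether a nontrivial invariant set of features exists is NP-hard, even for two linear environments. Known efficient methods make extra assumptions about the interventions.

However, IRM does not require the learner to name the invariant features. Any representation will do. This leads to the question we study:

*Can an accurate invariant representation, of any form, be learned in polynomial time under arbitrary interventions?*

### 1.1 Contributions

We show that it can, for every fixed tolerance $\epsilon$, and we determine the cost. To our knowledge, this is the first polynomial-time algorithm for the full IRM constraint with no condition on the interventions, and the first lower bound that holds for every form of representation.

The table suppresses confidence and scale parameters. A *head* is a predictor applied to the representation.

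| Model | Competing heads | Environments | Time | Result |
|---|---|---|---|---|
| Bounded target, any interventions | all | $n^{O(1/\epsilon)}$ | $n^{O(1/\epsilon)}$ | Theorem 3.3 |
| Same, any efficient learner | all | $n^{\Omega(1/\epsilon)}$ | $n^{\Omega(1/\epsilon)}$ | Theorem 3.5 (conditional) |
| Linear Gaussian SEM | all | $O(n^2)$ | $n^{\tilde O(1/\epsilon^2)}$ | Theorem 4.1 |
| Bounded data, any interventions | linear | $\tilde O(n/\epsilon^2)$ | $\mathrm{poly}(n,1/\epsilon)$ | Theorem 4.2 |

All three algorithms work from finite samples and nearly match the causal risk in most environments. If the output must be a deterministic linear predictor, each of these tasks is NP-hard at a constant $\epsilon$ (Proposition 3.2). So a larger class of representations is computationally necessary even when the data come from a linear SEM.

### 1.2 Related Work

**Generalization across environments:** The sampling model is that of [PSS22]. Related PAC models, which concern risk, appear in [GKLW21, DHS25]. Kamath et al. [KTSS21] showed that the gradient condition used in practice is weaker than the IRM constraint. Wald et al. [WFGS21] related the full constraint to calibration in every environment.

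**Computing invariant predictors:** The closest work is [GFX+25], and Proposition 3.2 is a constant-gap PAC counterpart of their theorem. Zhou et al. [ZLH+26] prove conditional hardness of recovering an invariant subspace. Both results concern recovery of the invariant structure. Efficient algorithms are known for structured shifts [CRS+22, WHBG24], and general subset search can be written as a mixed-integer program [ZMT26]. Multicalibration [HKRR18] treats groups that are functions of the covariates, so the pooled Bayes predictor is always a solution. That fails for environments.

**Techniques:** Improper learning by polynomial regression is due to [KKMS08]. Randomization has been used to convexify fairness constraints [ABD+18] and, with semidefinite programming, a different notion of invariance [ZDA+22]. Our linear constraints use the link between calibration and internal regret [FV98]. We also use pseudo-expectations [Las01], barycentric spanners [AK04], and the sampling argument of [SFBL98]. The lower bound follows the reduction template of [DV21]. Its new part is a family of interventions that encodes a predicate while preserving the target's mechanism exactly.

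## 2 Model

### 2.1 Structural Equation Model

Each environment $\theta\in\Theta$ specifies a law $\Delta_\theta$ for covariates $X\in\mathbb R^n$, $n\ge2$, and a target $Y\in\mathbb R$. The main example is an SEM in which

$$Y=\beta^\top X+\eta. \tag{1}$$

Here $\beta$ is supported on the parents of $Y$. The noise $\eta$ is independent of the parents, with mean zero and variance $\sigma^2$. Other covariates may be descendants of $Y$. The graph is unknown.

### 2.2 Interventions

An intervention may change any equation except (1), in any way. Training environments $\theta_1,\dots,\theta_m$ and the test environment are drawn independently from an unknown distribution $\mathcal D$. The learner receives $N$ samples from each training environment and none from the test environment.

Write $\mathcal R^\theta(h)=\mathbb E_\theta(Y-h(X))^2$. We use only the following consequence of (1).

**Assumption 2.1.** There are a function $h^*$ and a number $\sigma^2$ such that, for $\mathcal D$-almost every $\theta$,
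$$\mathbb E_\theta[Y\mid h^*(X)]=h^*(X),\qquad \mathcal R^\theta(h^*)\le\sigma^2 .$$

The learner knows neither $h^*$ nor $\sigma^2$, and $h^*$ need not be unique. A linear $h^*$ also exists when the covariates in (1) are observed through an unknown invertible linear map, or when some non-parents are hidden.

## 3 Efficiently Learnable Invariant Representations

A *representation* is a possibly randomized map $\Phi$ of the covariates. Its coins are independent of the data and the environment, and the head sees only $\Phi(X)$. The IRM constraint says that a fixed head $f$ is optimal in every environment. We measure its failure by

$$\mathrm{Inv}^\theta(f,\Phi)^2:=\mathcal R^\theta(f\circ\Phi)-\inf_g\mathcal R^\theta(g\circ\Phi)=\mathbb E_\theta\big(\mathbb E_\theta[Y\mid\Phi]-f(\Phi)\big)^2, \tag{2}$$

where $g$ ranges over all measurable heads. We call $(f,\Phi)$ *$\epsilon$-invariant* in $\theta$ if $\mathrm{Inv}^\theta(f,\Phi)\le\epsilon$.

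**Linear heads:** The gradient condition of [ABGL19, PSS22] compares only linear heads. For a scalar representation with head $1$, the gradient of the risk is $-2\mathbb E_\theta[\Phi(Y-\Phi)]$. We call $\Phi$ *first-order $\epsilon$-invariant* if $|\mathbb E_\theta[\Phi(Y-\Phi)]|\le\epsilon$. When $\mathbb E_\theta Y^2\le1$, Cauchy–Schwarz shows that $\epsilon$-invariance of $(f,\Phi)$ implies first-order $\epsilon(1+\epsilon)$-invariance of $f\circ\Phi$.

Throughout, $\epsilon,\delta,\delta'\in(0,1/2)$.

### 3.1 Motivation for Randomized Representations

**Example 3.1.** In one environment, $X_1,X_2$ are independent and uniform on $\{\pm\frac12\}$, and $Y=X_1+X_2$. In another, $X_1=X_2$ is uniform on $\{\pm\frac12\}$, and $Y=X_1+\eta$ with $\eta$ an independent copy of $X_1$. Each of $X_1$ and $X_2$ is invariant. Their average is not, since its best head is $2$ in the first environment and $1$ in the second. But the representation that outputs one of them at random is invariant.

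This nonconvexity is enough to encode a Boolean variable.

**Proposition 3.2.** There are constants $\epsilon_0,\delta_0>0$ for which the following holds unless $\mathrm{NP}=\mathrm{RP}$. No polynomial-time learner outputs, with probability $2/3$, a vector $w$ such that $w^\top X$ is first-order $\epsilon_0$-invariant with risk at most $\sigma^2+\epsilon_0$ on a $1-\delta_0$ fraction of environments. This holds for linear SEMs under hard interventions, with either bounded or Gaussian noise.

The proof is in Appendix C.1.

### 3.2 General Interventions

**Theorem 3.3.** Suppose $|Y|\le1$ and Assumption 2.1 holds with $h^*$ linear. There is an algorithm that uses
$$m=n^{O(1/\epsilon)}\,\frac{\log^2(1/\delta\delta')}{\delta'}\ \text{ environments and }\ N=O\Big(\epsilon^{-5}\log\frac n{\epsilon\delta\delta'}\Big)\ \text{ samples from each,}$$
and runs in time $\mathrm{poly}(m,N,n^{1/\epsilon})$. It returns a representation $\Phi$ with $O(1/\epsilon)$ values and a head $f$. With probability at least $1-\delta$,
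$$\mathbb P_{\theta\sim\mathcal D}\Big[\mathrm{Inv}^\theta(f,\Phi)\le\epsilon\ \text{ and }\ \mathcal R^\theta(f\circ\Phi)\le\sigma^2+\epsilon^2\Big]\ge1-\delta'. \tag{3}$$

More generally, suppose $h^*(X)$ is almost surely within $(\epsilon/12)^5$ of a fixed polynomial in $X$ of degree $t$. Then the same holds with $n^{1/\epsilon}$ replaced by $n^{t/\epsilon}$ and $N$ multiplied by $t$.

*Proof Sketch.* Describe $\Phi$ by the functions $p_j(x)=\mathbb P[\Phi(x)=j]$. The risk of each head is linear in $p$, so optimality of a fixed head is a system of linear inequalities. We show that $h^*(x)$ can be randomly rounded, with error $O(\epsilon)$, using probabilities that are polynomials of degree $O(1/\epsilon)$ in $h^*(x)$. The inequalities therefore have a low-degree solution, and a linear program finds one. The solution it finds need not come from any linear predictor. Appendix B has the full proof.

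**Nonlinear mechanisms:** By the Weierstrass theorem, $t$ is independent of $n$ when $h^*(x)=g(\beta^\top x)$ for a fixed continuous link $g$ and $|\beta^\top x|\le1$. Applying that theorem layer by layer gives the same conclusion for networks on $[-1,1]^n$ with bounded depth, a fixed continuous activation, and bounded $\ell_1$ weight and bias at each unit. Theorem 3.3 is thus a polynomial-time approximation scheme for these nonlinear IRM problems too.

**Deterministic representations:** Suppose two independent draws of $X$ from the same environment coincide with probability at most $(c\epsilon^3\delta\delta')^2$, for a small absolute constant $c$. Then $\Phi$ can be made deterministic (Appendix B.3).

### 3.3 The Exponent Is Optimal

For an integer $r\ge2$, let $k=41r+1$. Let $P:\{0,1\}^k\to\{\pm1\}$ be the XOR of the first $5r$ bits with the majority of the other $36r+1$, written as a sign. The next assumption is the constant-advantage form of a conjecture of Applebaum and Lovett [AL16] on Goldreich's generator, with the parameters recorded in [DV21, Section 2.2].

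**Assumption 3.4.** Fix any $r\ge2$. Draw $s\in\{0,1\}^d$ uniformly, and draw $d^r$ independent uniform $k$-tuples $I$ of distinct indices in $[d]$. No probabilistic polynomial-time algorithm distinguishes the pairs $(I,P(s_I))$ from pairs with independent random signs with advantage above $1/3$.

**Theorem 3.5.** Under Assumption 3.4, there is $c>0$ such that the following holds for every sufficiently small fixed $\epsilon$. No polynomial-time learner using at most $n^{c/\epsilon}$ environments outputs, with probability $2/3$, an efficiently evaluable pair $(f,\Phi)$ that is $\epsilon$-invariant on a $399/400$ fraction of environments. This holds even when $|Y|\le1$, equation (1) holds with a fixed noise law, and no bound on the risk is required.

The proof is in Appendix C.2. The representation may be nonlinear and randomized, and the learner may draw any polynomial number of samples per environment. The hard family has only $2^{n/2}$ candidate causal predictors, so $O(n)$ environments suffice for exhaustive search. The remaining environments are the price of efficient computation.

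## 4 Fewer Environments

### 4.1 Linear Gaussian SEMs

For Gaussian environments, the amount of data can be a fixed polynomial in $n$. Let $\Gamma_\theta$ be the second moment matrix of $(1,X,Y)$.

**Theorem 4.1.** Suppose (1) holds with $\|\beta\|_2\le1$. Suppose each $\Delta_\theta$ is Gaussian, possibly degenerate, with $\mathbb E_\theta Y^2\le1$ and $\mathbb E_\theta\|X\|_2^2\le L^2$. Fix $\Lambda\ge(n+2)^2$. There is an algorithm that uses
$$m=O\Big(\frac{n^2\log(1/\delta')+\log(1/\delta)}{\delta'}\Big),\qquad N=2^{\tilde O(1/\epsilon^2)}\,\mathrm{poly}\big(n,L,\Lambda,\log(m/\delta)\big),$$
runs in time $n^{\tilde O(1/\epsilon^2)}\mathrm{poly}(m,N)$, and returns a scalar representation $\Phi$ with the identity head. With probability at least $1-\delta$:

1. $\Phi$ is $\epsilon$-invariant, with risk at most $\sigma^2+\epsilon^2$, in every Gaussian environment with $\mathbb EY^2\le1$ whose moment matrix is $\sum_i\lambda_i\Gamma_{\theta_i}$ for some $\|\lambda\|_1\le\Lambda$.
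2. These environments have $\mathcal D$-mass at least $1-\delta'$.

**Extrapolation:** The weights $\lambda_i$ may be negative, and the environment in part 1 need not lie in the support of $\mathcal D$. For example, it may reverse a spurious correlation that had the same sign throughout training. The proof is in Appendix D.

### 4.2 Linear Heads

For the gradient condition studied in [PSS22], the dependence on $1/\epsilon$ is also polynomial.

**Theorem 4.2.** Suppose Assumption 2.1 holds with $h^*(x)=\beta^\top x$, where $\|\beta\|_2\le1$, $\|X\|_2\le L$ and $|Y|\le1$. There is an algorithm that uses
$$m=\tilde O\Big(\frac{n/\epsilon^2+\log(1/\delta)}{\delta'}\Big)$$
environments, with samples and time polynomial in $n,L,1/\epsilon,1/\delta',\log(1/\delta)$. It returns a random linear representation $\Phi(x)=W^\top x$, where $W$ is Gaussian and drawn afresh for each input. With probability at least $1-\delta$, $\Phi$ is first-order $\epsilon$-invariant with risk at most $\sigma^2+\epsilon$ on a $1-\delta'$ fraction of environments.

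The proof is in Appendix E.

## 5 Discussion

The algorithms do not identify the causal parents, and Proposition 3.2 shows why they cannot in general. The running times in Theorems 3.3 and 4.1 are impractical for small $\epsilon$. The lower bound is conditional, and it uses nonlinear mechanisms at nodes other than the target. Whether linear Gaussian SEMs admit a fully polynomial algorithm against all heads remains open.

## Appendix A: Conventions and Auxiliary Results

In Theorem 3.3, covariates are rational vectors of bounded bit length, and running times include a polynomial factor in that length. Labels enter only through averages and may be read to finite precision. In Theorems 4.1 and 4.2, we treat bounded semidefinite programs, eigendecompositions and Gaussian sampling as standard numerical primitives.

**Lemma A.1** ([BEHW89]). Let a class of Boolean functions have VC dimension $v$. Draw $O((v\log(1/\delta')+\log(1/\delta))/\delta')$ i.i.d. points. With probability $1-\delta$, every function in the class that equals $1$ on all these points equals $0$ with probability at most $\delta'$.

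**Lemma A.2** (Warren's bound; see [GJ95]). For $s\ge D$, any $s$ polynomials of degree at most $2$ in $D$ real variables have at most $(Cs/D)^D$ sign patterns. Consequently, suppose a class has $D$ real parameters, and its value at each input is determined by the signs of at most $s$ such polynomials in the parameters, for any $s\ge2$. Then its VC dimension is $O(D\log s)$.

## Appendix B: Proof of Theorem 3.3

### B.1 Polynomial rounding

The next lemma discretizes the classical Fejér–Korovkin kernel.

**Lemma B.1.** For each $K\ge3$ there are points $v_1,\dots,v_K\in[-1,1]$ and polynomials $B_1,\dots,B_K$ of degree at most $K-2$ such that, for all $u\in[-1,1]$,
$$B_j(u)\ge0,\qquad\sum_jB_j(u)=1,\qquad\sum_jB_j(u)(u-v_j)^2\le\pi^2/K^2 .$$

*Proof.* Put $c_a=\sqrt{2/K}\sin(\pi a/K)$ for $0\le a\le K$. Then $\sum_a c_a^2=1$. The identity $c_{a-1}+c_{a+1}=2\cos(\pi/K)c_a$ gives $\sum_a c_ac_{a+1}=\cos(\pi/K)$.

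Let $F(\varphi)=|\sum_{a=1}^{K-1}c_ae^{ia\varphi}|^2$. This is an even, nonnegative trigonometric polynomial of degree $K-2$ with constant term $1$. The product $F(\varphi)\cos\varphi$ has degree $K-1$ and constant term $\cos(\pi/K)$.

Set $\varphi_j=2\pi j/K$, $v_j=\cos\varphi_j$, and
$$B_j(\cos\varphi)=\frac{F(\varphi-\varphi_j)+F(\varphi+\varphi_j)}{2K}.$$
The right side is even in $\varphi$, so it is a polynomial in $\cos\varphi$ of degree at most $K-2$.

Averaging a trigonometric polynomial of degree below $K$ over $K$ equally spaced points gives its constant term. Hence $\sum_jB_j=1$. Also $(\cos\varphi-\cos\varphi_j)^2\le2-2\cos(\varphi\pm\varphi_j)$ for both signs. The last sum in the lemma is therefore at most $2-2\cos(\pi/K)\le\pi^2/K^2$. ∎

### B.2 The linear program

Let $K=\lceil9/\epsilon\rceil$ and $\alpha=\pi^2/K^2$, so that $7\alpha\le\epsilon^2$. The linear case is $t=1$. For functions $p=(p_1,\dots,p_K)$ and a map $\tau:[K]\to[K]$, define
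$$R_\theta(p,\tau)=\mathbb E_\theta\sum_jp_j(X)\,(Y-v_{\tau(j)})^2 .$$
Let $\hat R_S(p,\tau)$ be the corresponding average over a dataset $S$ of size $N$. Say that $S$ *accepts* $(p,\rho)$ if:

- (a) $p(x)$ is a probability vector at every $x$ in $S$;
- (b) $\hat R_S(p,\mathrm{id})\le\hat R_S(p,\tau)+4\alpha$ for every $\tau$;
- (c) $\hat R_S(p,\mathrm{id})\le\rho$.

**Algorithm.** Minimize $\rho$ over polynomials $p_j$ of degree at most $tK$, subject to acceptance by all $m$ training datasets. Let $\bar p(x)=p(x)$ when this is a probability vector, and $\bar p(x)=(1,0,\dots,0)$ otherwise. Output $\Phi(x)\sim\bar p(x)$ and $f(j)=v_j$.

The constraints are linear in the $D=n^{O(t/\epsilon)}$ unknowns. The minimum over $\tau$ in (b) separates over $j$. So (b) can be written with $K$ auxiliary variables and $K^2+1$ inequalities per dataset, and the program has size $\mathrm{poly}(m,N,D)$.

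**Sampling error.** Fix $\theta$ and a function $p$ that is almost surely a probability vector. Call $S$ *accurate for $p$* if $|\hat R_S(p,\tau)-R_\theta(p,\tau)|\le\alpha$ for all $\tau$. The summands lie in $[0,4]$. By Hoeffding's inequality, $S$ is inaccurate with probability at most $2K^Ke^{-N\alpha^2/8}$. This is at most $\delta/2m$ when

$$N\ge8\alpha^{-2}\big(K\log K+\log(4m/\delta)\big). \tag{4}$$

**Feasibility.** Assumption 2.1 gives $|h^*(X)|\le1$ almost surely. Let $p^\circ_j=B_j\circ h^*$. Since $Y-h^*$ has conditional mean zero given $h^*$,
$$R_\theta(p^\circ,\tau)=\mathcal R^\theta(h^*)+\mathbb E_\theta\sum_jB_j(h^*)(h^*-v_{\tau(j)})^2 .$$
This is at least $\mathcal R^\theta(h^*)$ for every $\tau$. By Lemma B.1, it is at most $\mathcal R^\theta(h^*)+\alpha$ for $\tau=\mathrm{id}$.

Let $g$ be the approximating polynomial. Its error is at most $\zeta=(\epsilon/12)^5\le1/(2K^5)$. Then $g/(1+\zeta)$ lies in $[-1,1]$ and is within $2\zeta$ of $h^*$, almost surely. Put $p_j^*=B_j(g/(1+\zeta))$, which has degree at most $tK$. Markov's inequality for polynomials gives $|B_j'|\le K^2$ on $[-1,1]$. Hence
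$$|R_\theta(p^*,\tau)-R_\theta(p^\circ,\tau)|\le8K^3\zeta\le\alpha/2 .$$

With probability $1-\delta/2$, every training dataset is accurate for $p^*$. All of them then accept $(p^*,\sigma^2+3\alpha)$. So the program is feasible, and its solution has $\rho\le\sigma^2+3\alpha$.

**Generalization.** Regard a whole dataset as one example, generated by drawing $\theta\sim\mathcal D$ and then $S\sim\Delta_\theta^N$. Acceptance is determined by at most $N(K+2)+K^K+1$ linear inequalities in $(p,\rho)$. By Lemma A.2, the acceptance indicators have VC dimension $O(D(K\log K+\log N))$. Take

$$m\ge\frac C{\delta'}\Big(D(K\log K+\log N)\log\frac2{\delta'}+\log\frac2\delta\Big). \tag{5}$$

The values of $m$ and $N$ in the theorem satisfy both (4) and (5). By Lemma A.1, with probability $1-\delta/2$, a fresh dataset rejects the computed $(p,\rho)$ with probability at most $\delta'/2$.

By Markov's inequality, all but a $\delta'$ fraction of environments produce an accepting dataset with probability above $1/2$. Fix such a $\theta$. The function $\bar p$ is independent of the fresh dataset, so that dataset is accurate for $\bar p$ with probability at least $1/2$. Some dataset is therefore both accepting and accurate. On it $p=\bar p$, by (a). Conditions (b) and (c) now give
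$$R_\theta(\bar p,\mathrm{id})\le\min_\tau R_\theta(\bar p,\tau)+6\alpha,\qquad R_\theta(\bar p,\mathrm{id})\le\sigma^2+4\alpha .$$

The best head is $j\mapsto\mathbb E_\theta[Y\mid\Phi=j]\in[-1,1]$. By Lemma B.1, each of its values is within $\sqrt\alpha$ of some $v_l$. Rounding it to these points raises its risk by at most $\alpha$, by orthogonality of conditional expectation. Thus $\mathrm{Inv}^\theta(f,\Phi)^2\le7\alpha\le\epsilon^2$, which proves (3). ∎

### B.3 Removing the randomness

As in [LMZ24], replace the coins used at $x$ by a pairwise independent hash of $x$, chosen once. Let $\kappa$ bound the collision probability of $X$. Over the choice of hash, each of the $2K$ numbers
$$a_j=\mathbb P_\theta[\Phi=j],\qquad b_j=\mathbb E_\theta[Y\mathbf 1\{\Phi=j\}]$$
has its original value as its mean, and has variance at most $\kappa$. Moreover,
$$\mathcal R^\theta=\mathbb E_\theta Y^2+\sum_j(v_j^2a_j-2v_jb_j),\qquad(\mathrm{Inv}^\theta)^2=\sum_j\max_{|u|\le1}\big[(v_j^2-u^2)a_j+2(u-v_j)b_j\big].$$
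Both quantities therefore change by $O(K\sqrt\kappa)$ in expectation. If $\kappa\le(c\epsilon^3\delta\delta')^2$, Markov's inequality over the hash and $\theta$ gives (3), with $\epsilon,\delta,\delta'$ increased by constant factors.

## Appendix C: Lower Bounds

### C.1 Proof of Proposition 3.2

In 1-in-3 SAT, each clause has three literals on distinct variables, and exactly one must be true. By the PCP theorem, there is $\delta_0>0$ such that it is NP-hard to distinguish satisfiable instances from those where every assignment violates more than a $7\delta_0$ fraction of clauses (see [GT05]).

Create one covariate per literal. A satisfying assignment defines a linear SEM as follows. The true literals are independent roots, uniform on $\{\pm\frac12\}$. The target is their sum plus an independent noise $\eta$ with the same law, so $\sigma^2=1/4$. Each false literal equals $Y$ minus the covariate of its negation. Use two kinds of hard intervention.

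1. Let $T$ be a clause or a complementary pair of literals. Set the covariates in $T$ to $1/2$ and all others to $0$. Then $Y=1/2+\eta$.
2. Let $\{j,j'\}$ be a complementary pair. Set all other covariates to $0$. Then $X_j,X_{j'}$ are independent copies of $\eta$, and $Y=X_j+X_{j'}$.

These laws do not depend on the assignment, so they can be sampled from the formula alone. Let $\mathcal D$ pick a random clause and then one of its seven environments: one for the clause and two for each of its variables.

Take $\epsilon_0=1/400$, and suppose $w$ succeeds in all seven. The risk bound for the first kind gives $|\sum_{j\in T}w_j-1|\le0.1$. For a pair, put $u=w_j+w_{j'}$ and $v=w_j-w_{j'}$. For the second kind,
$$8\,\mathbb E[w^\top X(Y-w^\top X)]=1-(1-u)^2-v^2,$$
so $|v^2-1|\le0.03$. Hence $(w_j,w_{j'})$ is within $0.065$ of $(1,0)$ or $(0,1)$ in each coordinate. Declare the literal with the larger weight true. The number of true literals in the clause is then within $0.295$ of $1$, so it equals $1$.

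A successful learner thus yields an assignment violating at most a $7\delta_0$ fraction of clauses. This can be checked, so $\mathrm{NP}=\mathrm{RP}$. The same proof works with $\mathcal N(0,1/4)$ noise. ∎

### C.2 Proof of Theorem 3.5

Let $r=\lfloor1/(42\cdot256\,\epsilon)\rfloor$ and $k=41r+1$, so that $\epsilon\le1/(256k)$. Write $e(z)=\exp(2\pi iz)$.

**Expanding the predicate.** Majority on $l=36r+1$ bits is a $\pm1$-valued function of the Hamming weight. Expand it in characters of $\mathbb Z_{l+1}$. By Parseval's identity, the coefficients have $\ell_1$ norm at most $\sqrt{l+1}$. The parity factor is $e(\frac12\sum z_j)$. Let $G$ be the group of multiples of $1/(2l+2)$ modulo $1$, represented in $[0,1)$. Then

$$P(z)=\sum_{a\ge1}c_a\,e(\phi_a^\top z),\qquad\phi_a\in G^k,\quad c_a\ne0,\quad A:=\sum_{a\ge1}|c_a|\le k. \tag{6}$$

**The SEM.** There are $n=2d$ covariates $X_{i,0},X_{i,1}$, for $i\in[d]$. The secret $s\in\{0,1\}^d$ selects the parents:

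$$Y=\frac1{4k}\sum_iX_{i,s_i}+\eta,\qquad\eta\sim\mathrm{Unif}[-\tfrac12,\tfrac12]. \tag{7}$$

For a $k$-tuple $I$ and $u,\phi\in G^k$, define the vector $x(I,u,\phi)$ by
$$x_{I_j,0}=u_j,\qquad x_{I_j,1}=u_j-\phi_j\bmod1,$$
with all other coordinates zero. Put $H(u)=\sum_ju_j/(4k)\in[0,1/4)$.

The environment $\mathsf A(I,u)$ is the hard intervention $X=x(I,u,0)$. In it, $Y=H(u)+\eta$ for every $s$.

For signs $b,\nu$, define the environment $\mathsf B(I,b,\nu)$ by the following sampler. Set $c_0=-b$ and $\phi_0=0$.

1. Draw $U$ uniformly from $G^k$, and let $Y'=H(U)+\eta$.
2. If $|Y'|>1/4$, output $(x(I,U,0),Y')$.
3. Otherwise, draw $a\ge0$ with probability $|c_a|/(A+1)$. Draw a sign $T$ with mean $\nu\,\mathrm{Re}\big[\frac{c_a}{|c_a|}e(\sum_jU_j)\big]$. Output $(x(I,U,\phi_a),\,T|Y'|)$.

Neither sampler uses $s$. Both can be implemented with exponentially small error.

**Lemma C.1.** If $b=P(s_I)$, then $\mathsf B(I,b,\nu)$ satisfies (7), with noise independent of the parents.

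*Proof.* Let $V_j=X_{I_j,s_{I_j}}$. All other parents are zero. It suffices to show that $(V,Y)$ has the law of $(U,Y')$. In step 2 they are equal.

Given any value of $U$, the density of $Y'$ equals $1$ on $[-\frac14,\frac14]$. So step 3 occurs with probability $1/2$, and conditionally on it, $U$ and $Y'$ are independent and uniform. In that step $V_j=U_j-\phi_{a,j}s_{I_j}\bmod1$. Thus $V$ is uniform and independent of $(a,|Y'|)$. By (6),
$$\mathbb E\big[T\mid V,|Y'|\big]=\frac\nu{A+1}\mathrm{Re}\Big[e\big(\textstyle\sum_jV_j\big)\sum_{a\ge0}c_a\,e(\phi_a^\top s_I)\Big]=0,$$
because the inner sum is $P(s_I)-b$. So $T$ is a fair sign independent of $(V,|Y'|)$, as required. ∎

To obtain an SEM, order the parents first, then $Y$, then the other covariates. Generate each covariate from its conditional law given the earlier variables. The graph and equation (7) are then shared by all environments.

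Let $\mathcal D_s$ draw $I$ uniformly. With probability $1/2$ it returns $\mathsf A(I,u)$ for uniform $u$. Otherwise it returns $\mathsf B(I,P(s_I),\nu)$ for uniform $\nu$.

**Lemma C.2.** Suppose $(f,\Phi)$ is $\epsilon$-invariant on a $399/400$ fraction of $\mathcal D_s$. Then $O_k(1)$ evaluations of $h=f\circ\Phi$ predict $P(s_I)$, for uniform $I$, with probability at least $0.89$.

*Proof.* Call an environment *bad* if $\epsilon$-invariance fails in it. Call $I$ *good* if at most $1/20$ of the environments $\mathsf A(I,u)$ are bad and neither environment $\mathsf B(I,P(s_I),\pm1)$ is bad. Given a tuple that is not good, the environment is bad with probability at least $1/40$. So at least $0.9$ of the tuples are good.

Let $\psi(z)=\cos(8\pi kz)$. Averaging over uniform $U$ and the coins of $h$, define
$$J_a(I)=\mathbb E\Big[e\big(\textstyle\sum_jU_j\big)\,\psi\big(h(x(I,U,\phi_a))\big)\Big],\qquad Q(I)=\mathrm{Re}\sum_{a\ge1}c_aJ_a(I).$$
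The quantity $Q(I)$ can be estimated without knowing $s$. Fix a good $I$, and let $b=P(s_I)$.

In $\mathsf A(I,u)$, the target is independent of $\Phi$. Invariance therefore says that $\mathbb E(h-H(u))^2\le\epsilon^2$. Unless this environment is bad,
$$\big|\mathbb E\psi(h)-\cos(2\pi\textstyle\sum_ju_j)\big|\le8\pi k\epsilon<0.1 .$$
Since $\mathbb E\cos^2(2\pi\sum_jU_j)=1/2$, we get

$$\mathrm{Re}\,J_0(I)\ge\tfrac12-0.1-\tfrac2{20}=0.3. \tag{8}$$

In each of $\mathsf B(I,b,\pm1)$, invariance gives $|\mathbb E[(Y-h)\psi(h)]|\le\epsilon$. The two environments differ only in the sign $T$ of step 3. That step has probability $1/2$. Within it, $|Y'|$ has mean $1/8$ and is independent of $(U,a,T)$. Subtracting the two expectations gives
$$\frac{|Q(I)-b\,\mathrm{Re}\,J_0(I)|}{8(A+1)}\le2\epsilon .$$
Now $16(A+1)\epsilon\le1/8$. With (8), this yields $bQ(I)\ge0.175$.

Estimate $Q(I)$ to within $0.1$, with probability $0.99$, and output its sign. ∎

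Suppose a learner as in the theorem uses $m\le d^r-200$ environments. Given $d^r$ pairs $(I,b)$, use one pair to simulate each training environment. Apply Lemma C.2 to $200$ further pairs, and accept if at least three quarters of the predictions are correct. Reject if the learner or its output exceeds its time bound.

If $b=P(s_I)$ throughout, the simulated distribution is $\mathcal D_s$. Hoeffding's inequality then gives acceptance probability at least $0.99\cdot\frac23$. If the signs are random, the acceptance probability is below $0.01$. This contradicts Assumption 3.4. Finally, $n^{r-1}\le d^r-200$ for large $d$, and $r-1=\Omega(1/\epsilon)$. ∎

## Appendix D: Proof of Theorem 4.1

Define the following polynomials in $w\in\mathbb R^n$:
$$\ell_\theta=\mathbb E_\theta[Y-w^\top X],\qquad q_\theta=\mathbb E_\theta[w^\top X(Y-w^\top X)],\qquad R_\theta=\mathbb E_\theta(Y-w^\top X)^2 .$$
Each is linear in $\Gamma_\theta$. At $w=\beta$ they equal $0$, $0$ and $\sigma^2$.

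Set $k=\lceil C\epsilon^{-2}\log(2/\epsilon)\rceil$, $\kappa=k^{-3k}$ and $\gamma=\kappa/(2\Lambda)$. Let $\|\cdot\|_1$ denote the sum of the absolute coefficients of a polynomial. By Gaussian concentration, the stated $N$ gives estimates $\hat\ell_i,\hat q_i,\hat R_i$ for all training environments with $\|\cdot\|_1$-error at most $\gamma/2$, with probability $1-\delta/2$. Condition on this event.

### D.1 The relaxation and its rounding

Search for a number $\rho$ and a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k+2$, with $\tilde{\mathbb E}1=1$. Require that $|\tilde{\mathbb E}\hat R_i-\rho|\le\gamma$ for all $i$, and that
$$\tilde{\mathbb E}[gp^2]\ge0\quad\text{for } g\in\{1,\ 1-\|w\|^2,\ \gamma^2-\hat\ell_i^2,\ \gamma^2-\hat q_i^2\}$$
and all $p$ with $\deg(gp^2)\le2k+2$. Minimize $\rho$ to accuracy $\gamma$. This is a semidefinite program of size $m\,n^{O(k)}$. Evaluation at $\beta$ is feasible with $\rho=\sigma^2$, so the solution has $\rho\le\sigma^2+\gamma$.

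The functional $\tilde{\mathbb E}$ need not come from a distribution on $w$. But a prediction at $x$ involves only the scalar $w^\top x$, and in one dimension Gaussian quadrature supplies a true distribution.

**Lemma D.1.** For each $x$, one can compute a random variable $h(x)$ with at most $k+1$ values such that $\mathbb Eh(x)^j=\tilde{\mathbb E}(w^\top x)^j$ for all $j\le2k$.

*Proof.* For a polynomial $p$ in one variable $z$, let $\mathcal L(p)=\tilde{\mathbb E}p(w^\top x)$. Equip the polynomials of degree at most $k$ with the form $\mathcal L(pp')$, and take the quotient by its null space. The symmetric form $\mathcal L(zpp')$ is well defined on the quotient, because $\mathcal L(zpp')^2\le\mathcal L(p^2)\mathcal L(z^2p'^2)$.

This form defines a symmetric operator $M$ with $M[p]=[zp]$ whenever $\deg p<k$. Hence $\langle1,M^j1\rangle=\mathcal L(z^j)$ for $j\le2k$. Draw $h(x)$ from the spectral measure of $M$ at the unit vector $[1]$. ∎

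Output $\Phi(x)=h(x)+\tau Z$, where $\tau=\epsilon/2$ and $Z\sim\mathcal N(0,1)$ is independent.

### D.2 Moments in a test environment

Fix an environment as in part 1, and drop its subscript. The constant entry of the moment matrices shows that $\sum_i\lambda_i=1$.

Write $\|p\|_*=(\tilde{\mathbb E}p^2)^{1/2}$. The ball constraint gives $\|w_jp\|_*\le\|p\|_*$ for $\deg p\le k$. So $\|gp\|_*\le\|g\|_1\|p\|_*$ whenever $\deg g\le2$ and $\deg p<k$. The remaining constraints and the triangle inequality give

$$\|\ell p\|_*,\ \|qp\|_*\le\kappa\|p\|_*\quad(\deg p<k),\qquad\tilde{\mathbb E}R\le\sigma^2+2\kappa. \tag{9}$$

Let $\mu_j(w)=\mathbb E(w^\top X)^j$. Expanding $R$ gives
$$1-\mu_2-2q=1-\mathbb EY^2+R,$$
and the right side is a sum of squares. For $j<k$, the polynomial $\mu_2^j$ is a sum of squares of polynomials of degree below $k$. So (9) gives $|\tilde{\mathbb E}[q\mu_2^j]|\le\kappa\tilde{\mathbb E}\mu_2^j$. Multiplying the identity by $\mu_2^j$ yields $\tilde{\mathbb E}\mu_2^{j+1}\le(1+2\kappa)\tilde{\mathbb E}\mu_2^j$. Hence $\tilde{\mathbb E}\mu_2^j\le2$ for $j\le k$.

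The variance $v=\mu_2-\mu_1^2$ is a sum of squares, and Gaussian moments satisfy
$$\mu_{2j}=(2j-1)!!\sum_{a=0}^j\binom ja\frac{\mu_1^{2a}v^{j-a}}{(2a-1)!!}.$$
Thus $(2j-1)!!\,\mu_2^j-\mu_{2j}$ is a sum of squares. So is the variance $\mu_{2j}-\mu_j^2$. With Lemma D.1, we obtain

$$\|\mu_j\|_*^2\le\tilde{\mathbb E}\mu_{2j}=\mathbb Eh^{2j}\le2(2j-1)!!\qquad(j\le k). \tag{10}$$

Put $\xi=Y-h(X)$. For $j<k$, Lemma D.1 and Gaussian integration by parts give
$$\mathbb E[\xi h^j]=\tilde{\mathbb E}\,\mathbb E[(Y-w^\top X)(w^\top X)^j]=\tilde{\mathbb E}\big[\ell\mu_j+j(q-\ell\mu_1)\mu_{j-1}\big].$$
By Cauchy–Schwarz, (9) and (10),

$$|\mathbb E[\xi h^j]|\le5k(2k)^{k/2}\kappa\qquad(j<k). \tag{11}$$

Also $\mathbb E\xi^2=\tilde{\mathbb E}R\le\sigma^2+2\kappa\le2$, and $\mathbb E\xi^4\le8(\mathbb EY^4+\mathbb Eh^4)\le72$. The risk of $\Phi$ is $\mathbb E\xi^2+\tau^2\le\sigma^2+\epsilon^2$.

### D.3 From moments to invariance

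Expand $e^{i\omega h}$ to order $k-1$. For $|\omega|\le\sqrt k/8$, equations (10) and (11) give
$$|\mathbb E[\xi e^{i\omega h}]|\le5k(2k)^{k/2}\kappa e^{|\omega|}+\frac{2|\omega|^k(2k)^{k/2}}{k!}\le3\cdot2^{-k}.$$
For all other $\omega$, the left side is at most $\sqrt2$.

Let $a$ be the density of the signed measure $\mathbb E[\xi\,\mathbf 1\{\Phi\in\cdot\}]$. Its Fourier transform is $\mathbb E[\xi e^{i\omega h}]e^{-\tau^2\omega^2/2}$. Fourier inversion gives
$$\|a\|_\infty=O\big(\tau^{-1}(2^{-k}+e^{-\tau^2k/128})\big).$$

Let $g=\mathbb E[\xi\mid\Phi]$. Since $\mathbb E\Phi^2\le3$, for any $B>0$,
$$\mathbb E|g|\le2B\|a\|_\infty+\mathbb E\big[|\xi|\mathbf 1\{|\Phi|>B\}\big]\le2B\|a\|_\infty+\sqrt6/B .$$
So $\mathbb E|g|=O(\|a\|_\infty^{1/2})$. By Hölder's inequality,
$$\mathbb Eg^2\le(\mathbb E|g|)^{2/3}(\mathbb Eg^4)^{1/3}=O(\|a\|_\infty^{1/3})\le\epsilon^2/4,$$
once the constant $C$ in $k$ is large enough. Finally, $\mathbb E[Y\mid\Phi]-\Phi=g-\tau\mathbb E[Z\mid\Phi]$ has $L^2$ norm at most $\epsilon$. This proves part 1.

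### D.4 Coverage

Let $D=(n+2)^2$. Among the training moment matrices, choose a basis of their span with maximum volume. By Cramer's rule, every training matrix is a combination of these at most $D$ matrices with coefficients in $[-1,1]$.

For a fixed set $S$ of at most $D$ indices, let $C_S=\{\sum_{i\in S}\lambda_i\Gamma_{\theta_i}:|\lambda_i|\le1\}$. The probability that $C_S$ has $\mathcal D$-mass below $1-\delta'$ and contains all other training matrices is at most $(1-\delta')^{m-D}$. A union bound over $S$ gives $(em/D)^De^{-\delta'(m-D)}\le\delta/2$ for the stated $m$. Since $\Lambda\ge D$, part 2 follows. ∎

## Appendix E: Proof of Theorem 4.2

For a distribution $Q$ on weight vectors, define
$$a_\theta(Q)=\mathbb E_{W\sim Q}\mathbb E_\theta(W^\top X)^2,\qquad b_\theta(Q)=\mathbb E_{W\sim Q}\mathbb E_\theta[YW^\top X].$$
The first-order error is $q_\theta=b_\theta-a_\theta$, and the risk is $R_\theta=\mathbb E_\theta Y^2-2b_\theta+a_\theta$. Call $Q$ *$u$-good* in $\theta$ if $|q_\theta|\le u$ and $R_\theta\le\sigma^2+u$. Since $b_\theta^2\le a_\theta$,

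$$|q_\theta|\le1\quad\Longrightarrow\quad a_\theta\le3. \tag{12}$$

**Algorithm.** Both $q_\theta$ and $R_\theta$ are affine in $\mu=\mathbb EW$ and $M=\mathbb EWW^\top$. Polynomially many samples estimate them within $\epsilon/8$, in all training environments and uniformly over $M\succeq\mu\mu^\top$ with $\mathrm{tr}\,M\le1$, with probability $1-\delta/2$.

Over this set, minimize $\max_i\hat R_i$ to accuracy $\epsilon/8$, subject to $|\hat q_i|\le\epsilon/4$ for all $i$. This is a semidefinite program, and $(\beta,\beta\beta^\top)$ is feasible. So $Q=\mathcal N(\mu,M-\mu\mu^\top)$ is $\epsilon/2$-good in every training environment. Output this $Q$.

**Sparsification.** Fix any Gaussian $Q$ and any $2m$ environments. Let $\gamma=\epsilon/32$, and let $Q'$ be the empirical law of $T=O(\epsilon^{-2}\log m)$ draws from $Q$.

As a function of $W$, the quadratic form $\mathbb E_\theta(W^\top X)^2$ has sub-exponential norm $O(a_\theta(Q))$. The variable $\mathbb E_\theta[YW^\top X]$ is Gaussian with variance at most $a_\theta(Q)$. By Bernstein's inequality and a union bound, some realization of $Q'$ satisfies
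$$|a_\theta(Q')-a_\theta(Q)|\le\gamma a_\theta(Q),\qquad|b_\theta(Q')-b_\theta(Q)|\le\gamma\sqrt{a_\theta(Q)}$$
in all $2m$ environments.

If either law is $1$-good in $\theta$, then (12) gives $a_\theta(Q)\le4$. In that case $q_\theta$ and $R_\theta$ each differ between the two laws by at most $8\gamma=\epsilon/4$. Therefore $Q'$ is $3\epsilon/4$-good wherever $Q$ is $\epsilon/2$-good. It is not $3\epsilon/4$-good wherever $Q$ is not $\epsilon$-good.

**Generalization.** Let $E$ be the event that some Gaussian $Q$ is $\epsilon/2$-good on all training environments but fails to be $\epsilon$-good on a set of mass above $\delta'$. Draw $m$ further environments. Given $E$, this $Q$ fails on at least $\delta'm/2$ of them with probability at least $1/2$. There is then a uniform law on $T$ vectors that is $3\epsilon/4$-good on the whole first sample and fails on at least $\delta'm/2$ members of the second.

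Such a law has $nT$ parameters, and being good is a conjunction of three quadratic inequalities in them. By Lemma A.2, these laws produce at most $(Cm)^{nT}$ patterns on the $2m$ environments. Swap corresponding members of the two samples independently at random. A fixed pattern with at least $\delta'm/2$ failures places them all in the second sample with probability at most $2^{-\delta'm/2}$. Hence
$$\mathbb P(E)\le2(Cm)^{nT}2^{-\delta'm/2}\le\delta/2$$
for the stated $m$. ∎
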